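# Factorial Exponents in the Worst-Case Convergence of Kernel Functional Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Optimisation (KFO) searches a sequence of $d$-dimensional subspaces, each drawn from a hyper-Gaussian process and passing through the best kernel found so far. At effective dimension $d+m$, the known analysis gives regret $\tau$ after $O(\tau^{-m/2})$ subspaces, with a constant that depends on the objective. We determine the best bound that is uniform in the objective. Our objectives have a bounded Hessian, a maximiser in the unit ball of the hyper-RKHS, and an initial superlevel set bounded along the effective subspace. Each subspace is searched exactly. For every hyperkernel of infinite rank, the worst-case number of subspaces at fixed confidence is

$$\Theta\big(\tau^{-A_m/2}\log^{B_m}(1/\tau)\big),\qquad A_m=\sum_{j=1}^m\lfloor e\,j!\rfloor,\qquad B_m=\sum_{j=2}^m j!.$$

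Thus $m=1,2,3,4,5$ must be replaced by $2,7,23,88,414$. If the effective dimension is infinite and the hyperkernel's eigenvalues decay at most exponentially, there is a fixed objective on which, with high probability, KFO never converges. Drawing every second subspace through the origin removes both effects.

## 1 Introduction

KFO (Anjanapura Venkatesh et al., 2021) treats kernel selection as an optimisation problem over functions. Its outer-loop draws directions from a Gaussian Process (GP) defined by a hyperkernel. Its inner-loop then searches the affine subspace they span through the *incumbent*, the best kernel found so far.

The method belongs to a line of work on random subspaces. Wang et al. (2016) used one embedding through a fixed origin. Kirschner et al. (2019) used isotropic lines through the incumbent and obtained regret $O(S^{-2/(d'-1)})$ after $S$ lines, where $d'$ is the effective dimension. Cartis et al. (2020, 2021) bounded the success probability of isotropic Gaussian subspaces through arbitrary points. Shilton et al. (2020) moved to function spaces and GP directions, and obtained $O(S^{-2/(d'-d)})$. Theorem 2 of Anjanapura Venkatesh et al. (2021) gives this rate for kernels. For convex objectives on Hilbert spaces, Peixoto et al. (2025) analyse a different random-direction method.

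GP directions are never isotropic, because their covariance operator is compact. The bounds above absorb this into a constant. One might expect the constant to be harmless when the optimum is typical of the hyper-GP. We show otherwise: the objective can lead the incumbent to atypical kernels, from which the way back is very unlikely. Our contributions, all for an exact inner-loop, are as follows.

- We prove upper and lower bounds on the worst-case number of subspaces that match up to a constant factor (Theorems 1 and 2). The exponent is factorial in $d'-d$ and is the same for all hyperkernels of infinite rank.
- We show that, without a finite effective dimension, KFO with the Matérn harmonic hyperkernel can fail to converge at all (Theorem 3).
- We observe that returning to the origin restores the uniform rate $S^{-2/(d'-d)}$ (Proposition 1).

Our examples are related in spirit to the long-path problems of Horn et al. (1994), and we use the additive drift argument of He and Yao (2001). Rare long moves, which produce our logarithmic factors, also speed up anisotropic hit-and-run (Bou-Rabee et al., 2024). We are not aware of an earlier lower bound for subspace search that exploits the interaction of GP directions with the incumbent.

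## 2 Background

**Notations.** We write $t_+=\max(t,0)$, and $|\cdot|$ for the Euclidean or $\ell_2$ norm. For a vector $x$, the symbols $x_J$ and $x_{\le j}$ denote subvectors. Throughout, $d\ge1$ and $m=d'-d\ge1$ are fixed.

### 2.1 Hyper-GP and Hyper-RKHS

Let $\kappa$ be a continuous hyperkernel on a compact domain $\mathcal X$, and fix a probability measure on $\mathcal X\times\mathcal X$. Let $\Gamma$ be the integral operator of $\kappa$. Denote its positive eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and its orthonormal eigenfunctions by $\varphi_k$. We normalise $\kappa$ so that $\mu_1\le1$. It has *infinite rank* if there are infinitely many $\mu_k$.

Let $\mathcal H$ be the closed span of the $\varphi_k$ in $L_2$, with norm $\|\cdot\|$. A hyper-GP sample and the norm of the Hyper-Reproducing Kernel Hilbert Space (hyper-RKHS) are

$$G=\sum_k\sqrt{\mu_k}\,Z_k\varphi_k,\qquad \|K\|_\kappa^2=\sum_k\langle K,\varphi_k\rangle^2/\mu_k,$$

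where the $Z_k$ are independent standard normals. At infinite rank, samples lie in $\mathcal H$ but almost surely not in the hyper-RKHS. We therefore define objectives on $\mathcal H$.

### 2.2 Sequential Subspace Search

We study the outer-loop as analysed in Appendix A.4.3 of Anjanapura Venkatesh et al. (2021), with no inner-loop error.

> **Algorithm 1** KFO with an exact inner-loop
>
> Set $K_0=0$. For $s=1,2,\dots$:
> 1. Draw independent hyper-GP samples $G_s^{(1)},\dots,G_s^{(d)}$.
> 2. Set $\mathbb S_s=K_{s-1}+\operatorname{span}(G_s^{(1)},\dots,G_s^{(d)})$.
> 3. Choose $K_s\in\operatorname{argmax}_{K\in\mathbb S_s}f(K)$.

Ties are broken by any measurable rule that does not see future samples. The regret $r_S=\max f-f(K_S)$ is non-increasing in $S$. The known guarantee is that, with probability $1-\delta$,

$$r_S=O\big((S^{-1}\log(1/\delta))^{2/m}\big).\tag{1}$$

## 3 Framework

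### 3.1 Admissible Objectives

**Definition 1.** Let $P$ be the orthogonal projector onto a closed subspace $\mathbb K\subseteq\mathcal H$. A function $f:\mathcal H\to\mathbb R$ is *admissible with effective subspace* $\mathbb K$ if:

- **(A1)** $f(K)=f(PK)$, and $f$ is twice continuously Fréchet differentiable with $\|\nabla^2f\|\le1$;
- **(A2)** $f$ has a global maximiser $K^*$ with $\|K^*\|_\kappa\le1$;
- **(A3)** $f(K)\ge f(0)$ implies $\|PK\|\le1$.

We write $\mathcal F_{d'}$ for the admissible functions with $\dim\mathbb K=d'$.

Condition (A2) says that the hyperkernel is well chosen for the problem. Condition (A3) keeps the incumbents bounded along $\mathbb K$ and ensures that the maxima in Algorithm 1 are attained. Since $\|K\|\le\|K\|_\kappa$ and $\langle K,e\rangle=\langle K,\Gamma e\rangle_\kappa$, members of $\mathcal F_{d'}$ are also twice differentiable and of effective dimension $d'$ on the hyper-RKHS.

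### 3.2 How the Incumbent Is Trapped

This subsection gives intuition only. Take $d=1$ and a peak of radius $\varepsilon$ at $(1,0)$, so that $\tau\approx\varepsilon^2$. Let the two coordinates of a random direction have standard deviations $1$ and $\varepsilon$.

The first line hits the peak with constant probability. If it misses, the objective can reward the second coordinate. The incumbent then zigzags, gaining about $\varepsilon$ in that coordinate per step. Once the coordinate reaches $1$, a line hits the peak with probability only about $\varepsilon^2$.

The resulting wait lets a third coordinate, of standard deviation about $\varepsilon^3$, start to climb. When it reaches $1$, the hitting probability is about $\varepsilon^7$. Each wait buys time for a much slower coordinate, and the exponents grow factorially.

## 4 Theoretical Analysis

### 4.1 Finite Effective Dimension

With $A_m$ and $B_m$ as in the abstract, put

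$$N_m(\tau)=\tau^{-A_m/2}\log^{B_m}(1/\tau).$$

**Theorem 1.** *For $\delta\in(0,1)$ there is $C=C(d,m,\delta)$ with the following property. For every hyperkernel as in Section 2.1, every $f\in\mathcal F_{d+m}$ and every $\tau\in(0,\frac12]$, Algorithm 1 satisfies $\mathbb P(r_S>\tau)\le\delta$ whenever $S\ge CN_m(\tau)$.*

**Theorem 2.** *Let $\kappa$ have infinite rank and let $\delta\in(0,1)$. There are $c,\tau_0>0$, depending on $\kappa,d,m,\delta$, with the following property. For each $\tau<\tau_0$ there is $f\in\mathcal F_{d+m}$ on which Algorithm 1, under every tie-breaking rule, satisfies $\mathbb P(r_S>\tau)\ge1-\delta$ whenever $S\le cN_m(\tau)$.*

At infinite rank and fixed confidence, the worst-case regret over $\mathcal F_{d+m}$ is therefore $\Theta\big((S^{-1}\log^{B_m}S)^{2/A_m}\big)$.

**Table 1:** Number of subspaces needed for regret $\tau$.

| $m=d'-d$ | 1 | 2 | 3 | 4 | 5 |
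|---|---|---|---|---|---|
| Power of $1/\tau$ from Eq. (1) | 1/2 | 1 | 3/2 | 2 | 5/2 |
| Worst-case power of $1/\tau$ | 1 | 7/2 | 23/2 | 44 | 207 |
| Worst-case power of $\log(1/\tau)$ | 0 | 2 | 8 | 32 | 152 |

**Note:** Eq. (1) remains true for each fixed $f\in\mathcal F_{d+m}$ (see the end of Appendix A.2). Theorem 2 shows that its constant cannot be bounded over the class. Our hard objectives drive the incumbents to kernels of very large hyper-RKHS norm along the effective subspace, and nothing in Algorithm 1 prevents this.

### 4.2 Infinite Effective Dimension

The hard objective in Theorem 2 depends on $\tau$. With infinitely many effective coordinates, one objective suffices.

**Theorem 3.** *Suppose that $\mu_k\ge e^{-\beta k}$ for some $\beta>0$ and all $k\ge1$. For every $d\ge1$ and $\delta\in(0,1)$, there are $\tau>0$ and an admissible $f$ with $\dim\mathbb K=\infty$ on which Algorithm 1 satisfies*

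$$\mathbb P(r_S\ge\tau\text{ for all }S)\ge1-\delta.$$

*The eigenvalue condition holds for the Matérn harmonic hyperkernel with $0<\lambda_h<1$ on a unit cube with the uniform measure.*

### 4.3 Returning to the Origin

In the *returning variant*, every even iteration searches $\operatorname{span}(G_s^{(1)},\dots,G_s^{(d)})$ instead of $\mathbb S_s$. It keeps the better of the result and the incumbent. The next statement follows from the usual fixed-origin and hidden-peak arguments. We include it to show that the loss above is avoidable.

**Proposition 1.** *Let $\tau\in(0,\frac12]$ and $\delta\in(0,1)$.*

1. *For every $f\in\mathcal F_{d+m}$, the returning variant has $\mathbb P(r_S>\tau)\le\delta$ once $S\ge2+C(d,m)\tau^{-m/2}\log(1/\delta)$. For every admissible $f$, it has $r_S\to0$ almost surely.*
2. *Suppose $\dim\mathcal H\ge d+m$. Consider any rule that adaptively chooses affine subspaces of dimension at most $d$, sees $f$ on each, and returns the best point on them. At fixed $\delta$, it needs $\Omega(\tau^{-m/2})$ subspaces in the worst case over $\mathcal F_{d+m}$.*

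## 5 Conclusion

We have determined the worst-case complexity of the KFO outer-loop, up to a constant factor, over the class in Definition 1. Always searching through the incumbent turns the exponent $m$ into one of order $m!$. At infinite effective dimension it can prevent convergence altogether.

Our lower bounds concern constructed objectives, rather than validation losses or GP-distributed objectives. They also assume an exact search of whole subspaces and a hyperkernel that has not been truncated to finitely many components.

## A Appendix

### A.1 Preliminary Results

The constants $c,C>0$ may change from line to line. They depend only on $d$ and $m$ unless stated otherwise. A Gaussian matrix has independent standard normal entries. Lemma 1 is essentially a case of Theorem 3.3 of Cartis et al. (2020).

**Lemma 1:** *Let $Z$ be a $(d+m)\times d$ Gaussian matrix and let $J$ be a set of $d$ rows. Almost surely $\operatorname{range}Z=\{y:y_{J^c}=My_J\}$, where $M=Z_{J^c}Z_J^{-1}$. For a fixed unit vector $\omega$, the vector $\xi=M\omega$ has density proportional to $(1+|\xi|^2)^{-(m+1)/2}$.*

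**Proof:** The first claim is immediate. Given $Z_J$, the vector $\xi$ is $\mathcal N(0,|Z_J^{-1}\omega|^2I)$. By rotational invariance, take $\omega$ to be the first basis vector. Then $1/|Z_J^{-1}\omega|$ is the distance from the first row of $Z_J$ to the span of the others, which has the law of $|\mathcal N(0,1)|$. Hence $\xi$ is multivariate Cauchy. ■

In particular, each $\xi_l$ is standard Cauchy, and the signs of the $\xi_l$ are uniform and independent of their magnitudes. Also, $\mathbb P(\|M\|>t)\le C/t$.

**Lemma 2:** *Let $V$ be the range of a $(d+i)\times d$ Gaussian matrix, with $i\ge1$, and let $\Lambda$ be diagonal with entries in $(0,1]$. Let $h\in(0,1]$ and $Q=\{y:|\Lambda y-v|\le h\}$. If $|y|\ge R>0$ on $Q$, then*

$$\mathbb P(V\cap Q\ne\emptyset)\le\frac{C(d,i)\,(1+|v|)\,h^i}{R^{i+1}\det\Lambda}.$$

**Proof:** Let $U$ be the set of $y$ with $|y|\ge R/2$ such that $\Lambda y$ is within $2h$ of the segment $[0,v]$. Its volume is at most $C(1+|v|)h^{d+i-1}/\det\Lambda$. If $y\in V\cap Q$, then $V\cap U$ contains

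$$\{ty+y':\tfrac12\le t\le1,\ y'\in V,\ y'\perp y,\ |y'|\le h\},$$

whose $d$-volume is at least $cRh^{d-1}$. Rotational invariance and polar coordinates give

$$\mathbb E\operatorname{vol}_d(V\cap U)=C\int_U|y|^{-i}dy\le CR^{-i}\operatorname{vol}(U).$$

Markov's inequality completes the proof. ■

The next lemma transfers examples from coordinate space to any hyperkernel.

**Lemma 3:** *Let $\kappa$ have infinite rank, and let $(\sigma_l)$ be a finite or infinite sequence with $0<\sigma_l^2\le\mu_{2l}$. Let $g$ be a $C^2$ function on the corresponding Euclidean or $\ell_2$ space, with $\|\nabla^2g\|\le1$. Suppose that $g$ is maximised at $(b,0,0,\dots)$, where $|b|\le4$, and that $|x|\le R_0$ whenever $g(x)\ge g(0)$. Put $\alpha=\min(1/R_0,\sigma_1/4)$.*

*Then there is an admissible $f$ on which Algorithm 1 is, in suitable coordinates, the same search applied to $g$ with directions $\mathcal N(0,\operatorname{diag}(\sigma_l^2))$. The regret for $f$ is $\alpha^2$ times that for $g$.*

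**Proof:** Choose distinct odd indices $n_l$ with $\mu_{n_l}\le\sigma_l^2$. Choose a unit vector $e_l\in\operatorname{span}(\varphi_{2l},\varphi_{n_l})$ with $\langle e_l,\Gamma e_l\rangle=\sigma_l^2$. The $e_l$ are orthonormal, and the variables $\langle G,e_l\rangle$ are independent $\mathcal N(0,\sigma_l^2)$.

Set $f(K)=\alpha^2g\big((\langle K,e_l\rangle)_l/\alpha\big)$. Conditions (A1) and (A3) are immediate. The point $K^*=\alpha b\,\Gamma e_1/\sigma_1^2$ is a maximiser, and $\|K^*\|_\kappa=\alpha|b|/\sigma_1\le1$. Finally, scaling all directions by $1/\alpha$ does not change their span. ■

**The extremal profile.** Let $\varepsilon\in(0,\frac14]$ and $\ell=\log(1/\varepsilon)$. For numbers $1=\rho_0\ge\rho_1\ge\dots\ge\rho_m>0$, put $\theta_j=\rho_j/\rho_{j-1}$ and

$$p_i=\prod_{l=0}^{i-1}\frac{\varepsilon\rho_i}{\rho_l}=\prod_{j=1}^i\varepsilon\theta_j^{\,j},\qquad p_0=1.\tag{2}$$

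Note that $p_i\le\varepsilon\rho_i$ for $i\ge1$. The *extremal profile*, marked by bars, is defined by

$$\bar\rho_1=\varepsilon,\qquad\bar\rho_{j+1}=\varepsilon\bar p_j/\ell\quad(j\ge1).\tag{3}$$

Equivalently,

$$\bar\theta_1=\varepsilon,\qquad\bar\theta_{j+1}=\varepsilon^{j+1}\ell^{-1}\prod_{l\le j}\bar\theta_l^{\,l-1}.\tag{4}$$

Thus $\bar\theta_2=\varepsilon^2/\ell$. Dividing consecutive equations gives $\bar\theta_{j+1}=\varepsilon\bar\theta_j^{\,j}$ for $j\ge2$. Hence $\bar\theta_{j+1}=\varepsilon^{a_j}\ell^{-j!}$, where $a_1=2$ and $a_j=1+ja_{j-1}$. The solution is $a_j=\sum_{k=0}^j j!/k!=\lfloor e\,j!\rfloor$. Eq. (2) now gives

$$\bar p_m=\varepsilon^2\prod_{j=2}^m\bar\theta_{j+1}=\varepsilon^{A_m}\ell^{-B_m}.\tag{5}$$

### A.2 Proof of Theorem 1

The proof looks for the first gap in the spectrum beyond which the coordinates have no time to move.

Choose an orthonormal basis $e_1,\dots,e_{d+m}$ of $\mathbb K$ that diagonalises $P\Gamma P$. Directions then have independent coordinates with standard deviations $1\ge\sigma_1\ge\dots\ge\sigma_{d+m}>0$. By (A3), all incumbents and the maximiser $x^*=PK^*$ lie in the unit ball. By (A2) and Cauchy–Schwarz, $|x_l^*|\le\sigma_l$.

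Put $\rho_j=\sigma_{d+j}/\sigma_d$ and $\varepsilon^2=\tau/(8m)$, and define $p_i$ by Eq. (2). Let $T_i=\lceil C_1/p_i\rceil$, where $C_1\ge1$ is chosen below.

Let $M_s$ be the matrix of Lemma 1 for iteration $s$, with $J=\{1,\dots,d\}$. There is $C_2=C_2(d,m,\delta)\ge1$ such that, for each $T\ge1$,

$$\mathbb P\Big(\sum_{s\le T}\|M_s\|>C_2T\log(2T)\Big)\le\delta/2.\tag{6}$$

Indeed, with probability $1-\delta/4$ no summand exceeds $CT/\delta$. The summands truncated at that level have mean at most $C\log(2T/\delta)$, so Markov's inequality applies.

Call $i\in\{0,\dots,m-1\}$ a *gap* if

$$2C_2\,\rho_{i+1}T_i\log(2T_i)\le\varepsilon.$$

Let $i$ be the first gap, or $i=m$ if there is none. Call the coordinates $l>d+i$ *slow*. At a gap, $\rho_{i+1}\le\varepsilon p_i\le\varepsilon\rho_i$. In particular, $|x_l^*|\le\varepsilon$ for every slow $l$.

**Step 1: slow coordinates stay small.** Each step has length at most $2$. By Lemma 1, it changes the slow coordinates by at most $2\rho_{i+1}\|M_s\|$ in norm. By Eq. (6), with probability at least $1-\delta/2$ they remain at most $\varepsilon$ in magnitude for $T_i$ iterations.

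**Step 2: the chance of success.** Suppose the slow coordinates of the incumbent $x$ are at most $\varepsilon$ in magnitude. Put $w_l=(x_l^*-x_l)/\sigma_l$. Let $k$ maximise $|w_k|$ over $d\le k\le d+i$, and set

$$J=\{1,\dots,d-1,k\},\qquad b=|w_J|\le2/\sigma_{d+i}.$$

If $b=0$, then already $|x-x^*|\le2\sqrt m\,\varepsilon$. Otherwise, by Lemma 1, the next subspace contains a point that agrees with $x^*$ on $J$ and is displaced from $x$ by $\sigma_lb\,\xi_l$ in each coordinate $l\notin J$. Consider the event

$$|\xi_l-w_l/b|\le\varepsilon\sigma_{d+i}/\sigma_l\quad(l\notin J,\ l\le d+i),\qquad|\xi_l|\le1\quad(l>d+i).$$

On this event, the error is at most $2\varepsilon$ in coordinates of the first kind. In a slow coordinate it is at most $2\varepsilon+2\rho_{i+1}/\rho_i\le4\varepsilon$. The point is thus within $4\sqrt m\,\varepsilon$ of $x^*$. By (A1), its regret is at most $8m\varepsilon^2=\tau$.

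By the choice of $k$, the event is a box inside $[-2,2]^m$, where the density of $\xi$ is bounded below. Its probability is therefore at least

$$c\prod_{d\le l\le d+i,\ l\ne k}\frac{\varepsilon\sigma_{d+i}}{\sigma_l}\ \ge\ cp_i,\tag{7}$$

because the factor with $l=d+i$ is the largest. Choose $C_1$ so that $e^{-cC_1}\le\delta/2$. Conditioning on successive iterations and using Step 1,

$$\mathbb P(r_{T_i}>\tau)\le\delta/2+(1-cp_i)^{T_i}\le\delta.$$

**Step 3: the extremal profile is the worst.** Constants may now depend on $\delta$. No $j<i$ is a gap, so $\rho_{j+1}\ge c\varepsilon p_j/\log(2/p_j)$. Equivalently,

$$\theta_{j+1}\ge\frac{c\,\varepsilon^{j+1}}{\log(2/p_j)}\prod_{l\le j}\theta_l^{\,l-1}.$$

We claim that $\theta_j\ge c\bar\theta_j$ for all $1\le j\le i$. For $j=1$ this follows from $p_0=1$. If it holds up to $j$, then $p_j\ge c\bar p_j$, so $\log(2/p_j)\le C\ell$. Comparison with Eq. (4) then gives the claim for $j+1$.

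Hence $p_i\ge c\bar p_i\ge c\bar p_m$, and Eq. (5) gives $T_i\le CN_m(\tau)$. ■

**Note:** Step 2 with $i=m$ needs no gap. It gives success probability at least $c\varepsilon^m\prod_{l<m}(\rho_m/\rho_l)$, which recovers Eq. (1) for fixed $f$.

### A.3 Proof of Theorem 2

We construct a lure that moves the incumbent through the extremal profile, and we hide a peak near the starting point. We then bound the total probability of hitting the peak.

Let $\varepsilon$ be a power of $\frac12$ that is sufficiently small in terms of $d$ and $m$. Use the extremal profile and omit the bars. Write $x=(u,z)\in\mathbb R^d\times\mathbb R^m$. Directions have standard deviations $\sigma(1,\dots,1,\rho_1,\dots,\rho_m)$, where $\sigma^2=\mu_{2(d+m)}$.

**The objective.** Put $\gamma=\rho_m\le\varepsilon$ and $W_j=\gamma^{3j}$. Define $3m+1$ nonnegative *defects*:

- the *wall defects* $(|u|-1)_+$, $(-z_j)_+$ and $(z_j-3)_+$, for $1\le j\le m$;
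- the *climbing defects* $\gamma^j(1-z_j)_+$, for $1\le j\le m$.

Let $\Phi(x)$ be the sum of their cubes. Let $x^*=(4,0,\dots,0)$ and $h=\eta\varepsilon$, where $\eta\in(0,\frac16]$ is chosen later. Define

$$g(x)=c_0h^2\Big[(1-\Phi(x))_+^3+2\big(1-|x-x^*|^2/h^2\big)_+^3\Big].$$

The first term is supported in $\{|u|\le2\}\times[-1,4]^m$, where the first two derivatives of $\Phi$ are bounded independently of $\varepsilon$. The second is supported in the ball $\mathbb B$ of radius $h$ around $x^*$. These supports are disjoint. Thus $g$ is $C^2$, with $\|\nabla^2g\|\le1$ for a suitable $c_0(d,m)$. Its maximiser is $x^*$, and every point outside $\mathbb B$ has regret at least $c_0h^2$.

Let $\Omega=\{\Phi\le\Phi(0)\}$. Since $\Phi(0)\le2\gamma^3$, every defect is at most $2\gamma$ on $\Omega$. The set $\{g\ge g(0)\}$ lies in $\Omega\cup\mathbb B$, so Lemma 3 applies with $\alpha$ independent of $\varepsilon$ and $\eta$. On $\Omega$ we also have, for $1\le j\le m$,

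$$\sum_{l>j}W_l(1-z_l)_+^3\le W_{j+1}(1+7\varepsilon).\tag{8}$$

Until a subspace meets $\mathbb B$, each incumbent minimises $\Phi$ on its subspace. Let $x_s$ equal the incumbent until then, and let it continue to minimise $\Phi$ from that iteration onwards. Write $q(x)$ for the probability that a fresh subspace through $x$ meets $\mathbb B$. Then

$$\mathbb P(\text{one of the first }S\text{ subspaces meets }\mathbb B)\le\sum_{s<S}\mathbb E\,q(x_s).\tag{9}$$

**Lemma 4:** *On $\Omega$ we have $q\le C\eta$. If also $\Phi\le W_i(1-t)$, where $1\le i\le m$ and $\varepsilon\le t\le\frac12$, then $q\le C\eta\,p_i\,t^{-i-1}$.*

**Proof:** Project onto $(u,z_1,\dots,z_i)$. Apply Lemma 2 with $\Lambda=\operatorname{diag}(1,\dots,1,\rho_1,\dots,\rho_i)$ and with $v$ the projection of $x^*-x$, so that $|v|\le C$.

The first coordinate of $v$ exceeds $2$, so $R=1$ is allowed. With $i=1$ this gives $q\le Ch/\rho_1=C\eta$.

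If $\Phi\le W_i(1-t)$, then $(1-z_i)_+^3\le1-t$, so $z_i\ge t/3$. Since $h\le t/6$, we may take $R=t/(6\rho_i)$. The second claim follows from $p_i=\varepsilon^i\rho_i^{i+1}/\det\Lambda$. ■

Let $\Delta(x)$ be the decrease in $\Phi$ obtained by minimising over a fresh subspace through $x$. Call a defect *$j$-fast* if it is a wall defect or a climbing defect of index at most $j$.

**Lemma 5:** *Let $x\in\Omega$ and $1\le j\le m$, and let $a$ be the value at $x$ of a $j$-fast defect. Then*

$$\Delta(x)\ge a^2\min(a,\gamma^j\rho_jY),$$

*where $Y\ge0$ satisfies $\mathbb P(Y\ge t)\ge c/t$ for $1\le t\le\varepsilon^{-1/2}$.*

**Proof:** Choose a unit vector $\omega$ with $\langle\omega,u\rangle=-|u|$. By Lemma 1, the subspace contains $(u+\omega,\,(z_l+\rho_l\xi_l)_l)$. Call this move *good* if $|\xi|\le1/\varepsilon$ and, for every $l$, $\xi_l$ is positive when $z_l\le2$ and negative when $z_l>2$.

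A good move has $|u+\omega|\le1$ and changes each $z_l$ by at most $1$. It therefore increases no defect, and it removes the wall defect in $u$. A wall defect of value $a$ in $z_l$ falls by $\min(a,\rho_l|\xi_l|)$. A climbing defect of value $a$ in $z_l$ falls by $\min(a,\gamma^l\rho_l|\xi_l|)$.

We have $\rho_l\ge\gamma\ge\gamma^j\rho_j$ for all $l$, and $\gamma^l\rho_l\ge\gamma^j\rho_j$ for $l\le j$. So the chosen defect falls by at least $\min(a,\gamma^j\rho_j|\xi_l|)$, where $l$ is its index (take $l=1$ for the wall in $u$).

Set $Y=|\xi_l|\mathbf 1_{\rm good}$, and use $a^3-(a-b)^3\ge a^2b$ for $0\le b\le a$. Finally, in the stated range,

$$\mathbb P(Y\ge t)\ge2^{-m}\big(1/(2t)-C\varepsilon\big)\ge c/t.\qquad■$$

We need one form of additive drift. Let $I$ be an interval of length $b$, and suppose $\mathbb E\min(\Delta(x),b)\ge D$ whenever $x\in\Omega$ and $\Phi(x)\in I$. Then

$$\mathbb E\,\#\{s:\Phi(x_s)\in I\}\le2b/D.\tag{10}$$

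Indeed, $\Phi(x_s)$ is non-increasing, so on every path the truncated decreases starting in $I$ sum to at most $2b$.

We now split the sum in Eq. (9) according to the value of $\Phi$. The following ranges cover $\Omega$.

**(i) Climbing: $W_j/2<\Phi\le W_j(1+8\varepsilon)$, for $1\le j\le m$.** By Eq. (8), the cubes of the $j$-fast defects sum to at least $W_j/4$. One of them therefore has value at least $c\gamma^j$. Lemma 5 gives

$$\mathbb E\min(\Delta,\varepsilon W_j)\ge cW_j\,\mathbb E\min(\varepsilon,\rho_jY)\ge cW_j\,\varepsilon p_{j-1}.$$

For $j=1$, the last inequality uses $\rho_1=\varepsilon$ and $\mathbb P(Y\ge1)\ge c$. For $j\ge2$, it uses $\rho_j\le\varepsilon^{3/2}$, $\mathbb E\min(Y,\varepsilon^{-1/2})\ge c\ell$ and Eq. (3).

By Eq. (10), a subinterval of length $tW_j$, with $t\ge\varepsilon$, is occupied for at most $Ct/(\varepsilon p_{j-1})$ iterations in expectation. There are two cases.

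- On $(W_j(1-\varepsilon),W_j(1+8\varepsilon)]$, Lemma 4 gives $q\le C\eta p_{j-1}$. For $j\ge2$ this uses $\Phi\le W_{j-1}/2$. The contribution is at most $C\eta$.
- On $(W_j(1-2t),W_j(1-t)]$, for $t=\varepsilon,2\varepsilon,4\varepsilon,\dots,\frac14$, the contribution is at most
$$C\eta\,\frac{t}{\varepsilon p_{j-1}}\,\frac{p_j}{t^{j+1}}\le C\eta\,(\varepsilon/t)^j,$$
because $p_j/p_{j-1}=\varepsilon\theta_j^{\,j}\le\varepsilon^{j+1}$. These terms sum to at most $C\eta$.

**(ii) Settling: $W_{j+1}(1+8\varepsilon)<\Phi\le W_j/2$, for $1\le j<m$.** Put $E=\Phi-W_{j+1}(1+7\varepsilon)$, so that $\varepsilon W_{j+1}<E<W_j$. By Eq. (8), some $j$-fast defect has $a^3\ge cE$. Also $a\le\gamma^j$, because $a^3\le\Phi$. Lemma 5 then gives $\Delta\ge c\rho_jE$ with probability at least $c$.

Starting from the largest value of $E$, cover its range by intervals $(b,2b]$. At most $C\log(1/(\varepsilon\gamma^3))\le C\ell$ intervals are needed. By Eq. (10), each is occupied for at most $C/\rho_j$ iterations in expectation. Lemma 4 gives $q\le C\eta p_j\le C\eta\varepsilon\rho_j$. The contribution is at most $C\eta\varepsilon\ell\le C\eta$.

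**(iii) Trapped: $\Phi\le W_m/2$.** Here $q\le C\eta p_m$. If $S\le1/p_m$, the contribution is at most $C\eta$.

Thus the probability in Eq. (9) is at most $C\eta$ for $S\le1/p_m$, where $C$ does not depend on $\eta$ or $\varepsilon$. Choose $\eta$ so that $C\eta\le\delta$. Given a small $\tau$, choose $\varepsilon$ so that

$$\tau<\alpha^2c_0\eta^2\varepsilon^2\le4\tau.$$

With probability at least $1-\delta$, the regret exceeds $\tau$ for all $S\le1/p_m$. By Eq. (5), $1/p_m\ge c(\kappa,d,m,\delta)N_m(\tau)$. ■

### A.4 Proof of Theorem 3

Here the lure is a quartic that pushes the incumbent to ever higher coordinates. Constants may depend on $d$ and $\beta$.

Use Lemma 3 with $\sigma_l=e^{-\beta l}$. Let $\mathbf e=(1,0,0,\dots)$ and $y=x+\mathbf e$, so that the search starts at $y=\mathbf e$. For $0<h\le\frac14$, define

$$\Phi(y)=(|y|^2-1)^2+\tfrac12\sum_{k\ge1}y_ky_{k+1},$$

$$g=c_0h^2\Big[(1-\Phi(y))_+^3+9\big(1-|y-4\mathbf e|^2/h^2\big)_+^3\Big].$$

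We have $\Phi(\mathbf e)=0$ and $\Phi\ge(|y|^2-1)^2-|y|^2/2\ge-1$. Hence $\Phi<1$ forces $|y|<2$, and $\frac12\le|y|^2\le2$ on $\Omega=\{\Phi\le0\}$.

For small $c_0$, the hypotheses of Lemma 3 hold. The regret is at least $c_0h^2$ outside the ball $\mathbb B$ of radius $h$ around $4\mathbf e$. Define the $\Phi$-minimising process and $q$ as in Appendix A.3, so that Eq. (9) holds. For $y\in\Omega$, let $j(y)$ be the least $j$ with $|y_{\le j}|\ge\frac12$.

**Lemma 6:** *There is an absolute constant $\beta_1$ such that, for $y\in\Omega$ and $j=j(y)$,*

$$\max_{k\le300j}|\partial_k\Phi(y)|\ge e^{-\beta_1j}.$$

**Proof:** Put $y_0=0$ and $\nu=4(1-|y|^2)\in[-4,2]$. Then

$$y_{k+1}=2\nu y_k-y_{k-1}+2\partial_k\Phi(y).$$

Let $\hat y$ solve the homogeneous recurrence with $\hat y_0=0$ and $\hat y_1=y_1$. By induction, $|y_k-\hat y_k|\le11^k\max_{l\le k}|\partial_l\Phi(y)|$. If the claim failed for a sufficiently large $\beta_1$, then $|(y-\hat y)_{\le300j}|\le\frac14$. This would give $|\hat y_{\le j}|\ge\frac14$ and $|\hat y_{\le300j}|\le2$. Since $\frac1{16}>\frac{16}{299}$, these bounds contradict

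$$|\hat y_{\le j}|^2\le\tfrac4{299}|\hat y_{\le300j}|^2.\tag{11}$$

It remains to prove Eq. (11). If $|\nu|\ge1$, then $|\hat y_k|$ is non-decreasing, which suffices. Otherwise $\hat y_k$ is proportional to $\sin k\vartheta$, where $\cos\vartheta=\nu$. Then $\hat y_k^2\le2\hat y_n^2+2\hat y_{n+k}^2$. Summing over $1\le n\le299j$ and $1\le k\le j$ gives Eq. (11). ■

**Time spent at each level.** Let $L$ bound $|\nabla\Phi|$ and $\|\nabla^2\Phi\|$ on $\{|y|\le3\}$, and let $G$ be the first sampled direction. The step $-\langle\nabla\Phi,G\rangle G/(L|G|^2)$ has length at most $1$. It lowers $\Phi$ by at least $\langle\nabla\Phi,G\rangle^2/(2L|G|^2)$. By Cauchy–Schwarz and Lemma 6, for some constant $\beta_2$,

$$\mathbb E\Delta(y)\ge\frac{(\mathbb E|\langle\nabla\Phi,G\rangle|)^2}{2L\,\mathbb E|G|^2}=c\sum_k\sigma_k^2(\partial_k\Phi)^2\ge e^{-\beta_2j(y)}.$$

The total decrease of $\Phi$ is at most $1$. So the expected number of iterations with $j(y)=j$ is at most $e^{\beta_2j}$.

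**Hitting probabilities.** Project onto the first $d+1$ coordinates and divide them by their standard deviations. The set of displacements from $y$ into $\mathbb B$ then lies in a ball of radius $Ch$ whose centre has norm between $2$ and $C$. For small $h$, Lemma 2 with $\Lambda=I$ gives $q\le Ch$ on $\Omega$.

Next fix $k\ge d$ with $\beta(k-d+1)\ge\beta_2+1$, and suppose $j=j(y)>k$. Then $|y_{\ge j}|\ge\frac12$. Let $\mathbf G$ be the matrix whose columns are the sampled directions. If $y+\mathbf G\lambda\in\mathbb B$, then $|\mathbf G\lambda|\le6$ and $|\mathbf G_{\ge j}\lambda|\ge\frac14$.

Write the first $k$ rows of $\mathbf G$ as $\operatorname{diag}(\sigma_l)Z$, where $Z$ is a Gaussian matrix independent of $\mathbf G_{\ge j}$. The two inequalities imply that the smallest singular value of $Z$ satisfies

$$s_{\min}(Z)\le24\|\mathbf G_{\ge j}\|_F/\sigma_k.$$

If $s_{\min}(Z)\le t$, some column of $Z$ lies within $\sqrt d\,t$ of the span of the others. Each such distance is chi-distributed with $k-d+1$ degrees of freedom, so this has probability at most $Ct^{k-d+1}$. Using Minkowski's inequality,

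$$q(y)\le C\,\mathbb E\|\mathbf G_{\ge j}\|_F^{k-d+1}\le Ce^{-(\beta_2+1)j}.$$

By Eq. (9), the probability that any subspace ever meets $\mathbb B$ is at most

$$\sum_{j\le k}Che^{\beta_2j}+\sum_{j>k}C\min\big(he^{\beta_2j},e^{-j}\big).$$

This tends to $0$ as $h\to0$, by dominated convergence. Fix $h$ so that it is at most $\delta$, and take $\tau=\alpha^2c_0h^2$.

**The Matérn harmonic hyperkernel.** Constants now depend on the hyperkernel. Write $\psi(\mathbf x,\mathbf x')$ for the Matérn-$3/2$ kernel, so that

$$\kappa=(1-\lambda_h)\sum_{n\ge0}\lambda_h^n\,\psi^n\otimes\psi^n.$$

For a polynomial $Q$ of degree less than $k$ with coefficient vector $\mathbf c$, this expansion gives $\|Q(\psi)\|_\kappa^2\le C^k|\mathbf c|^2$.

The law of $\psi(\mathbf x,\mathbf x')$ has a density bounded below on some interval $I$, so $\|Q(\psi)\|^2\ge c\int_IQ^2$. The orthonormal Legendre polynomials on $I$ of degree less than $k$ have coefficients bounded by $C^k$. Expanding $Q$ in them gives $|\mathbf c|^2\le C^k\int_IQ^2$.

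Thus $\|K\|^2\ge C^{-k}\|K\|_\kappa^2$ on a $k$-dimensional subspace of the hyper-RKHS. The max–min principle gives $\mu_k\ge C^{-k}$. ■

### A.5 Proof of Proposition 1

For part 1, use the coordinates of Appendix A.2 and put $w_l=x_l^*/\sigma_l\in[-1,1]$. We may assume $w\ne0$. Let $J$ index the $d$ largest $|w_l|$, and put $b=|w_J|\le\sqrt d$.

Let $\varepsilon^2=2\tau/(dm)$. By Lemma 1, with probability at least $c\varepsilon^m$ we have $|\xi_l-w_l/b|\le\varepsilon$ for all $l\notin J$. The subspace through the origin then contains a point of regret at most $dm\varepsilon^2/2=\tau$. These trials are independent, which gives the bound.

For a general admissible $f$, the hyper-GP gives positive probability to every ball in $\mathcal H$. The samples drawn in even iterations therefore come arbitrarily close to $K^*$ almost surely, and $r_S\to0$.

For part 2, take $\mathbb K=\operatorname{span}(\varphi_1,\dots,\varphi_{d+m})$ and $\sigma^2=\mu_{d+m}$. Let $x^*$ be uniform on $\{\sigma/2\le|x|\le3\sigma/4\}$. For $h<\sigma/4$ and a small constant $c_0$, the function

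$$c_0h^2\Big[(1-16|x|^2/\sigma^2)_+^3+2(1-|x-x^*|^2/h^2)_+^3\Big]$$

belongs to $\mathcal F_{d+m}$. Until it meets the second term's support, the rule behaves as it would on the first term alone, independently of $x^*$. Each of the subspaces it would then choose passes within $h$ of $x^*$ with probability at most $C(h/\sigma)^m$. The regret is thus at least $c_0h^2$ with probability at least $1-CS(h/\sigma)^m$. Take $c_0h^2=2\tau$ and fix a worst $x^*$. ■
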